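# SGD with Adaptive Coordinate Sampling: Minimax Rates on Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods that read one coordinate per iteration often favor the coordinates on which large values have been observed. We determine what such reinforcement can achieve in convex problems. For losses that are $\sigma$-Lipschitz in the Euclidean norm, an explicit policy has error $O(\sigma w(\Theta)/\sqrt T)$, plus a term of order $1/T$, on every compact convex set $\Theta\subset\mathbb R^p$. Here $w(\Theta)$ is the Gaussian width, and no policy improves the leading term by more than $O(\sqrt{\log p})$. In contrast, the best non-adaptive policy has error of order $\sigma\sqrt{p/T}$ on every set between the unit $\ell_1$ and $\ell_2$ balls. The saving in queries can reach $p/\log p$. We extend the characterization to arbitrary convex classes of second moments and identify the orthosymmetric sets on which adaptivity helps. A second policy, based on ranks, is nearly optimal on all symmetric sets without knowing the class.

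**Keywords:** stochastic optimization, coordinate descent, adaptive sampling, minimax rates, Gaussian width.

## 1. Introduction

Coordinate methods are attractive when one partial derivative is much cheaper than a gradient, as in zeroth-order optimization. Their efficiency depends on the rule that selects the coordinate. Leluc and Portier (2022) study such rules for noisy gradients $g_t$ through the stochastic coordinate gradient descent (SCGD) iteration
$$\theta_{t+1}=\theta_t-\gamma_{t+1}\,g_{t,\zeta_{t+1}}e_{\zeta_{t+1}},\qquad \mathbb P(\zeta_{t+1}=k\mid\text{past})=d_{t,k}.$$
Their algorithm MUSKETEER raises the weight $d_{t,k}$ of coordinates with large cumulative gains. In their experiments it outperforms uniform sampling and Gaussian smoothing. Their bounds, however, depend on the policy through its smallest weight, and are therefore best for uniform sampling.

Existing worst-case theory points the same way. Acharya et al. (2021) prove that uniform sampling is optimal for Lipschitz convex problems, in the worst case over domains of a given Euclidean diameter. This leaves open what happens on a given domain. We show that uniform sampling can be polynomially suboptimal there, and that reinforcement removes the loss.

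**Contributions.**

*(i) (Theory)* We find the minimax error of adaptive coordinate sampling, within a factor $O(\sqrt{\log p})$, for every convex domain and every convex class of second moments. It is a max-min of Gaussian widths, whereas non-adaptive policies pay the corresponding min-max. For 1-Lipschitz losses, the number of queries needed for a small error $\varepsilon$ has the following order. A star means up to a factor $\log p$.

| Unit ball | Best non-adaptive policy | Best adaptive policy |
|---|---|---|
| $\ell_2$ | $p/\varepsilon^2$ | $p/\varepsilon^2$ |
| $\ell_a$, $1<a<2$ | $p/\varepsilon^2$ | $p^{2-2/a}/\varepsilon^2$ |
| nuclear norm, $\sqrt p\times\sqrt p$ | $p/\varepsilon^2$ | $\sqrt p/\varepsilon^2$ (*) |
| $\ell_1$ | $p/\varepsilon^2$ | $1/\varepsilon^2$ (*) |

The gain cannot exceed $p$, since one sweep over the coordinates simulates any adaptive query.

*(ii) (Algorithms)* We give two reinforcement procedures. BALANCE makes the accumulated sampling noise isotropic and attains the upper bound on every domain. RANK picks the coordinate with the $j$-th largest gain with probability proportional to $1/j$. It adapts to unknown second moments and also applies to unconstrained problems.

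**Related work.** Namkoong et al. (2017) learn the sampling weights with a bandit algorithm and compete with the best fixed weights in a given mirror descent bound. Related methods are due to Borsos et al. (2018) and Salehi et al. (2018). Acharya et al. (2021) exhibit a polynomial gain from adaptivity for a particular block-sparse mean estimation problem. Our separation holds for the full Lipschitz class.

The closest upper bound is that of Bubeck et al. (2018). For multi-armed bandits with loss vectors $\ell_t\in[-1,1]^p$, they obtain regret $O\big((\log p\sum_t\|\ell_t\|_2^2)^{1/2}+p\log T\big)$. An online-to-batch conversion of their result already gives our upper bound on the $\ell_1$ ball, up to logarithms. Theorem 5 extends this phenomenon to all convex sets.

Gaussian widths optimized over designs appear in linear bandits (Katz-Samuels et al., 2020). There they govern non-adaptive sampling, and adaptive sampling can beat them polynomially (Maiti et al., 2026). Our lower bound for adaptive policies uses nonlinear objectives. Rates for dense random directions are given by Duchi et al. (2015). Quadratic convexity, which appears in Theorem 4, plays a parallel role for linear estimators (Donoho et al., 1990) and diagonal preconditioning (Cheng et al., 2019). The ingredients of the algorithms are credited in Section 4.

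**Outline.** Section 2 describes the model, Section 3 states the minimax results and Section 4 presents the algorithms. All proofs are in the appendix.

## 2. Mathematical Background

### 2.1 Notation and problem set-up

**Notation.** Products, quotients and roots of vectors are coordinatewise. We write $\Delta$ for the set of positive probability vectors, $\mathbb B_a$ for the unit $\ell_a$ ball and $Z$ for a standard Gaussian vector independent of everything else. A compact convex set $K$ has support function $h_K(z)=\max_{x\in K}\langle x,z\rangle$ and Gaussian width $w(K)=\mathbb Eh_K(Z)$. It is *orthosymmetric* if it is invariant under sign changes of the coordinates, and *symmetric* if it is also invariant under their permutations. The letters $c,C$ denote positive universal constants.

**Problem set-up.** We minimize $f$ over a compact convex set $\Theta\subset\mathbb R^p$, $p\ge2$, on which no coordinate is constant. Put $f^\star=\inf_\Theta f$ and
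$$N(y)=w(y\Theta)=\mathbb Eh_\Theta(yZ),\qquad y\in\mathbb R_+^p .$$

### 2.2 Gradient estimates

Let $\mathcal S\subset\mathbb R_+^p$ be compact, convex and downward closed, and suppose that it contains a positive vector. Let $\kappa\ge1$.

**Assumption 1 (Convexity).** The function $f$ is convex and $\mathbb E_\xi\, g(\theta,\xi)\in\partial f(\theta)$ for all $\theta\in\Theta$.

**Assumption 2 (Second moments).** For all $\theta\in\Theta$, the vector $\mathbb E_\xi\, g(\theta,\xi)^2$ belongs to $\mathcal S$.

**Assumption 3 (Boundedness).** For all $\theta$ and $k$, $g_k(\theta,\xi)^2\le\kappa^2\max_{s\in\mathcal S}s_k$ almost surely.

The second moments are unknown and may vary arbitrarily with $\theta$.

**Running Example (Euclidean class).** Let $\mathcal S_\sigma=\{s\ge0:\sum_ks_k\le\sigma^2\}$. With $\kappa=1$, this class contains every risk minimization problem whose losses are convex and $\sigma$-Lipschitz in the Euclidean norm.

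### 2.3 Coordinate sampling policies

At time $t=0,\dots,T-1$, an algorithm chooses $\theta_t\in\Theta$ and a coordinate $\zeta_{t+1}$, using its past observations and its own randomness. A fresh sample $\xi_{t+1}$ is drawn, and only coordinate $\zeta_{t+1}$ of $g_t=g(\theta_t,\xi_{t+1})$ is revealed. After $T$ queries the algorithm returns $\hat\theta\in\Theta$.

**Definition 1 (Oblivious policy).** A policy is *oblivious* if $(\zeta_1,\dots,\zeta_T)$ is drawn before the first query. The query points and the output may still depend on the observations in any way.

This covers the naive policies of Leluc and Portier (2022), cyclic sweeps and random permutations. The adaptive minimax error is
$$R_T^{\rm ad}=\inf_{\text{algorithms}}\ \sup_{(f,g)}\ \mathbb Ef(\hat\theta)-f^\star,$$
where the supremum is over the pairs satisfying Assumptions 1 to 3. Restricting the infimum to oblivious policies defines $R_T^{\rm ob}$.

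### 2.4 Two sampling widths

If the weights are $d$ and the second moments are $s$, the importance-weighted gradient has second moment matrix $\mathrm{Diag}(s/d)$. This suggests the quantities
$$W_-=\sup_{s\in\mathcal S}\inf_{d\in\Delta}N\big(\sqrt{s/d}\big),\qquad W_+=\inf_{d\in\Delta}\max_{s\in\mathcal S}N\big(\sqrt{s/d}\big).$$

**Proposition 1 (Rescaling).** We have
$$W_-=\min\Big\{N(y):\ y>0,\ \sum_k s_k/y_k^2\le1\ \text{ for all } s\in\mathcal S\Big\}.$$
In particular, $W_-=\sigma w(\Theta)$ for the Euclidean class.

## 3. Main Theoretical Results

**Theorem 1 (Adaptive minimax rate).** For all $\Theta$, $\mathcal S$ and $\kappa$,
$$\frac{c\,W_-}{\sqrt{T\log(2p)}}\ \le\ R_T^{\rm ad}\ \le\ W_-\left(\frac{6}{\sqrt T}+\frac{16\,\kappa p\sqrt{\log(2p)}}{T}\right).$$
The upper bound holds for all $T\ge1$ and the lower bound for $T\ge p^2$.

**Theorem 2 (Oblivious policies).**

(a) For all $\Theta,\mathcal S,\kappa$ and $T\ge p^2$, we have $R_T^{\rm ob}\ge cW_+/\sqrt{T\log(2p)}$.

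(b) If $\mathcal S=\mathcal S_\sigma$, $\mathbb B_1\subset\Theta\subset\mathbb B_2$ and $T\ge p$, then $c\sigma\sqrt{p/T}\le R_T^{\rm ob}\le\sigma\sqrt{p/T}$.

In case (b), an oblivious policy draws no benefit from the shape of $\Theta$. An adaptive policy replaces $p$ by $w(\Theta)^2$. For $\ell_a$ balls the picture is more precise.

**Corollary 3 ($\ell_a$ balls).** Let $\mathcal S=\mathcal S_\sigma$ and $\Theta=\mathbb B_a$.

(a) If $1<a\le2$ and $T\ge\kappa^2p^2\log(2p)$, then $R_T^{\rm ad}$ is of order $\sigma p^{1-1/a}/\sqrt T$, up to constants depending only on $a$.

(b) If $a=1$ and $T\ge p$, then $c\,r_T\le R_T^{\rm ad}\le C\log(2p)\,r_T$, where
$$r_T=\sigma\min\Big\{\sqrt{\frac pT},\ \frac1{\sqrt T}+\frac{\kappa p}T\Big\}.$$

**Remark 1 (Role of boundedness).** Part (b) shows that the second term in Theorem 1 cannot be dropped. It also shows that the gain disappears as $\kappa\to\infty$. Without a tail condition, a useful coordinate can stay hidden behind rare large values.

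**Remark 2 (The logarithm).** Both ends of Theorem 1 are attained. The upper bound is tight in Corollary 3(a). For $\Theta=\mathbb B_1$, $\mathcal S=[0,1]^p$ and $\kappa=1$, the width $W_-$ is of order $\sqrt{p\log p}$. The bandit policy of Audibert and Bubeck (2010), run on the arms $\pm e_k$ with $\theta_t$ the mean arm, has error $O(\sqrt{p/T})$.

We next identify the orthosymmetric domains on which adaptivity can matter. Define
$$\mathrm{QHull}(\Theta)=\big\{z:\ z^2\in\mathrm{conv}\{\theta^2:\theta\in\Theta\}\big\},\qquad \lambda(\Theta)=\min\{\lambda:\mathrm{QHull}(\Theta)\subset\lambda\Theta\}.$$
The set $\Theta$ is *quadratically convex* when $\lambda(\Theta)=1$. For example, $\lambda(\mathbb B_a)=\max(1,p^{1/a-1/2})$.

**Theorem 4 (When adaptivity helps).** If $\Theta$ is orthosymmetric and $T\ge\kappa^2p^2\log(2p)$, then
$$\frac{c\,\lambda(\Theta)}{\log(2p)}\ \le\ \sup_{\mathcal S}\frac{R_T^{\rm ob}}{R_T^{\rm ad}}\ \le\ C\lambda(\Theta)\sqrt{\log(2p)} .$$

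When the class $\mathcal S$ is known, a polynomial gain is thus possible exactly on domains that are polynomially far from quadratically convex. When the class is unknown, adaptivity also helps on the Euclidean ball (Remark 4).

## 4. Reinforcement Algorithms

Both procedures take as input a number $G$ with $|g_k|\le G$ for all $k$. They draw $\zeta=\zeta_{t+1}$ with weights $d_t$, form
$$\hat g_t=\frac{g_{t,\zeta}}{d_{t,\zeta}}\,e_\zeta,\qquad v_t=\sum_{i<t}\hat g_i^{\,2},$$
and return $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$. They keep MUSKETEER's reinforcement of squared gains, but change both its normalization and its step.

**Balancing the noise.** Gaussian smoothing spreads its noise almost evenly over all directions. Uniform sampling has second moment matrix $p\,\mathrm{Diag}(g^2)$, which can be of order $p$ times larger along one axis. BALANCE keeps all the gains $v_{t,k}$ below a common level by sampling more often those that approach it.

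> **Algorithm 1: BALANCE.** Set $\nu=4G\sqrt{\log(2p)}$ and $x_0=0$. For $t=0,1,\dots$:
> 1. Put $d_{t,k}=\nu/\sqrt{\Lambda_t-v_{t,k}}$, where $\Lambda_t>\max_kv_{t,k}$ makes the weights sum to one.
> 2. Put $\tau_t=\sqrt{4\Lambda_t-2v_t}$ and $\theta_t=\mathbb E_Z\big[\arg\max_{\theta\in\Theta}\langle x_t+\tau_tZ,\theta\rangle\big]$.
> 3. Query a coordinate at $\theta_t$ and put $x_{t+1}=x_t-\hat g_t$.

Step 1 is an implicit normalization as in Audibert and Bubeck (2010). The aim of equalizing errors across coordinates appears, for mean estimation, in Antos et al. (2010). Step 2 is Gaussian smoothing of the leader (Abernethy et al., 2014), with the unspent variance acting as a random playout (Rakhlin et al., 2012).

**Theorem 5 (BALANCE).** Suppose that Assumption 1 holds and $|g_k|\le G$. Write $w=w(\Theta)$. For every $T$,
$$\sum_{t<T}\mathbb E[f(\theta_t)-f^\star]\le6w\Big(\sum_{t<T}\mathbb E\|g_t\|_2^2\Big)^{1/2}+16\,Gwp\sqrt{\log(2p)} .$$
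If the growth condition $\mathbb E\|g(\theta,\xi)\|_2^2\le2\mathcal L(f(\theta)-f^\star)+\sigma^2$ of Leluc and Portier also holds, then
$$\mathbb Ef(\bar\theta_T)-f^\star\le\frac{12\sigma w}{\sqrt T}+\frac{72\mathcal Lw^2+32\,Gwp\sqrt{\log(2p)}}{T}.$$

**Remark 3 (Inputs, cost and bias).** BALANCE does not use $T$, $\sigma$ or $\mathcal L$. Step 2 makes no query, but it requires a Gaussian average of linear maximizations, whose computational cost we do not count. If the estimates have bias at most $b$ in Euclidean norm, as finite differences do, the proof of the first bound gives the extra term $Tb\,\mathrm{diam}(\Theta)$.

**Adapting to an unknown class.** Theorem 1 applies BALANCE after a rescaling that depends on $\mathcal S$. The next procedure avoids this. Here $\Theta$ may be any closed convex set containing $0$, including $\mathbb R^p$. Fix $T$ and any $r>0$, and put
$$H=\sum_{j\le p}\frac1j,\qquad M=GpH,\qquad \mathcal H=\Big\{\pm\frac{2^{-j}}{2M}:0\le j\le\lceil\log_2T\rceil\Big\},\qquad\omega=\frac{Gr}{p|\mathcal H|}.$$
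For nonnegative weights $x(k,\eta)$, with $k\le p$ and $\eta\in\mathcal H$, define
$$\theta(x)_k=\sum_\eta\mathrm{sign}(\eta)\,x(k,\eta),\qquad D(x,x')=\sum_{k,\eta}\frac1{|\eta|}\Big(x\log\frac x{x'}-x+x'\Big)(k,\eta).$$

> **Algorithm 2: RANK.** Set $A_0=0$ and $x_0(k,\eta)=\omega|\eta|$. For $t<T$:
> 1. Rank the gains $A_{t,k}$ in decreasing order and put $d_{t,k}=1/(H\cdot\mathrm{rank}_t(k))$.
> 2. Query a coordinate at $\theta_t=\theta(x_t)$ and put $A_{t+1}=A_t+d_t\,\hat g_t^{\,2}$.
> 3. Put $\tilde x(k,\eta)=x_t(k,\eta)(1-\eta\hat g_{t,k})$. Let $x_{t+1}$ minimize $D(\cdot,\tilde x)$ subject to $\theta(x)\in\Theta$.

Zipf weights were used for best-arm identification by Abbasi-Yadkori et al. (2018). Step 3 is a multi-rate version of the Prod update (Cesa-Bianchi et al., 2007; see also Chen et al., 2021). When $\Theta=\mathbb R^p$ there is no projection, and an iteration takes $O(\log(pT))$ operations with a balanced search tree.

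**Theorem 6 (RANK).** Suppose that Assumption 1 holds and $|g_k|\le G$. Let $\bar s=T^{-1}\sum_{t<T}\mathbb Eg_t^2$ and $\Gamma_k(s)=\sum_i\min(s_i,s_k)$. For every $u\in\Theta$, with $L=\log(2pT(1+\|u\|_\infty/r))$,
$$\mathbb Ef(\bar\theta_T)-f(u)\le\frac{CL^{3/2}}{\sqrt T}\sum_k|u_k|\sqrt{\Gamma_k(\bar s)}+\frac{CL^2Gp\|u\|_1+Gr}{T}.$$
If $\Theta$ is compact and symmetric and Assumption 2 holds, then $\sum_k|u_k|\sqrt{\Gamma_k(\bar s)}\le4W_-$.

So RANK attains the minimax leading term up to logarithms, simultaneously for all classes $\mathcal S$.

**Remark 4 (Power laws).** Suppose that the second moments are at most $j^{-\alpha}$, $j=1,\dots,p$, in some fixed but unknown order, with $\alpha>2$. This mimics the synthetic data of Leluc and Portier. Then $\sum_k\Gamma_k\le\frac{\alpha}{\alpha-1}\sum_jj^{1-\alpha}$, so the leading term is $O_\alpha(L^{3/2}\|u\|_2/\sqrt T)$. On $\mathbb B_2$, oblivious policies still pay $\sqrt{p/T}$, because the instances proving Theorem 2(b) have a single active coordinate.

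**Remark 5 (Scope).** All results concern convex objectives. We prove an upper bound matching Theorem 2(a) only in the setting of part (b). A characterization of $R_T^{\rm ad}$ up to constants on every domain remains open.

## Appendix A. Technical Proofs

Standard facts on Gaussian widths are collected in Lemma 10. Translating $\Theta$ changes no width, so in the lower bounds we assume that $0\in\Theta$.

### A.1 Proof of Proposition 1

If $y$ is feasible and $s\in\mathcal S$, there is a probability vector $d\ge s/y^2$. Approximating it from $\Delta$ and using the monotonicity of $N$ gives $W_-\le N(y)$.

Conversely, let $\mathcal Y=\{y>0:N(y)\le1\}$. This set is convex, and it is bounded by Lemma 10(b). Testing with normalized versions of $\sqrt{s/d}+\epsilon\mathbf 1$ and letting $\epsilon\to0$ gives
$$\inf_{y\in\mathcal Y}\sum_ks_k/y_k^2\le W_-^2\qquad\text{for each } s\in\mathcal S .$$
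The sum is linear in $s$ and convex in $y$, and $\mathcal S$ is compact. By the minimax theorem (Sion, 1958), $\inf_{\mathcal Y}\max_{\mathcal S}\sum_ks_k/y_k^2\le W_-^2$. The infimum is attained, because the objective diverges when a coordinate of $y$ tends to zero. Multiplying a minimizer by $W_-$ gives a feasible $y$ with $N(y)\le W_-$.

For $\mathcal S_\sigma$, feasibility means that $y_k\ge\sigma$ for all $k$. ∎

### A.2 Preliminary results for the lower bounds

Throughout, $\beta$ is a standard Gaussian vector, $\mathcal G$ is a $\sigma$-field and $\hat\beta=\mathbb E[\beta|\mathcal G]$. The first lemma is the key step. It builds a convex function whose Jensen gap survives adaptive partial observation of $\beta$.

**Lemma 7 (Hard function).** Let $K\subset\mathbb R^n$ be compact and convex. Put $h=h_K$, $w=w(K)$ and $m_k=\mathbb E[Z_k\partial_kh(Z)]$. Then $m\ge0$ and $\sum_km_k=w$. Moreover, there is a convex function $\Phi$, with all its subgradients in $K$, that has the following property. If the law of $\beta$ given $\mathcal G$ is $\mathcal N(\hat\beta,\mathrm{Diag}(1-q))$, with $q\in[0,1]^n$ and $\mathbb E\langle m,q\rangle\le w/10$, then
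$$\mathbb E\Phi(\beta)-\mathbb E\Phi(\hat\beta)\ge\frac{w}{71\sqrt{\log(2n)}}.$$

**Proof.** The first claims hold because $\partial_kh$ is nondecreasing in $z_k$ and $\langle z,\nabla h(z)\rangle=h(z)$. Let $\rho=1/(10\sqrt{2\log(2n)})$ and
$$\Phi(b)=\frac1\rho\min_{a\in[0,\rho^2]^n}\Big\{\mathbb Eh\big(\rho b+(1-a)Z\big)+\langle a,m\rangle\Big\}.$$
This is a partial minimum of a jointly convex function, so it is convex. Since $\Phi(b+z)\le\Phi(b)+h(z)$, its subgradients lie in $K$.

*Step 1: upper bound at $\hat\beta$.* Take $a=1-\sqrt{1-\rho^2q}\le\rho^2q$. Given $\mathcal G$, both $\rho\hat\beta+(1-a)Z$ and $\rho\beta+\sqrt{1-\rho^2}\,Z$ have law $\mathcal N(\rho\hat\beta,\mathrm{Diag}(1-\rho^2q))$. The second vector is unconditionally standard Gaussian. Hence
$$\rho\,\mathbb E\Phi(\hat\beta)\le w+\rho^2w/10.\tag{1}$$

*Step 2: lower bound at $\beta$.* Let $\mu_k(b)=\mathbb E[Z_k\partial_kh(\rho b+Z)]$. The tangent inequality for $h$ at $\rho b+Z$ gives
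$$\rho\Phi(b)\ge\mathbb Eh(\rho b+Z)-\rho^2\sum_k(\mu_k(b)-m_k)_+ .$$
Since $\nabla h$ is homogeneous of degree zero, regressing $Z$ on $\rho\beta+Z$ gives $\mathbb E\mu_k(\beta)=m_k/\sqrt{1+\rho^2}\le m_k$. Therefore
$$\rho\,\mathbb E\Phi(\beta)\ge\sqrt{1+\rho^2}\,w-\rho^2V,\qquad V=\sum_k\mathbb E\big(\mu_k(\beta)-\mathbb E\mu_k(\beta)\big)_+.\tag{2}$$

*Step 3: bound on $V$.* Define
$$F_k(x)=\partial_{kk}\,\mathbb Eh(x+Z/\sqrt2)=\sqrt2\,\mathbb E[Z_k\partial_kh(x+Z/\sqrt2)].$$
Convexity gives $F_k\ge0$, and $\nabla h\in K$ gives $\sum_kF_k\le\sqrt2\,w$. Put $X=\rho\beta+Z/\sqrt2$. Since $\mu_k(b)$ is the $k$-th second derivative of $\mathbb Eh(\cdot+Z)$ at $\rho b$, we have $\mu_k(\beta)=\mathbb E[F_k(X)|\beta]$.

Let $U_k(\beta)$ be the indicator of $\{\mu_k(\beta)>\mathbb E\mu_k(\beta)\}$, and let $u_k=\mathbb E[U_k|X]$. Then
$$V=\sum_k\mathbb E\big[F_k(X)(u_k-\mathbb Eu_k)\big]\le\sqrt2\,w\ \mathbb E\max_k(u_k-\mathbb Eu_k)_+ .$$
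Write $\beta=\varrho\bar X+\sqrt{1-\varrho^2}\,Z'$, where $\bar X$ is $X$ standardized, $Z'$ is an independent standard Gaussian vector and $\varrho/\sqrt{1-\varrho^2}=\sqrt2\rho$. As a function of $\bar X$, the gradient of $u_k$ is $\sqrt2\rho\,\mathbb E[Z'U_k|\bar X]$. Its norm is at most $\rho/\sqrt2$, because an indicator has variance at most $1/4$. Lemma 10(d) now gives $V\le\rho w\sqrt{2\log(2n)}=w/10$.

Subtract (1) from (2) and use $\sqrt{1+\rho^2}-1\ge0.4\rho^2$. This gives $\mathbb E\Phi(\beta)-\mathbb E\Phi(\hat\beta)\ge\rho w/5$. ∎

We now turn such a function into admissible instances. Fix $s\in\mathcal S$ with $n\ge1$ nonzero entries, and $d\in\Delta$ with $d_k\ge1/(2p)$. Put
$$y=\sqrt{s/d},\qquad K=y\Theta,\qquad c_0=10^{-3},\qquad\epsilon_k^2=\frac{c_0}{Td_k},\qquad\alpha=\sqrt{\frac{c_0}{2\pi T}}.$$

**Lemma 8 (Reduction).** Let $\Phi$ be convex with all its subgradients in $K$, and fix an algorithm. There are admissible instances indexed by $\beta$, and a $\sigma$-field $\mathcal G$, with the following properties. Given $\mathcal G$, the law of $\beta$ is $\mathcal N(\hat\beta,\mathrm{Diag}(1-q))$ with $0\le q_k\le T_k\epsilon_k^2$, where $T_k$ is the number of queries of coordinate $k$. The error averaged over $\beta$ is at least
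$$\alpha\Big(\mathbb E\Phi(\beta)-\mathbb E\Phi(\hat\beta)-3c_0\,\mathrm{Lip}(\Phi)\,p\sqrt n/T\Big).$$

**Proof.** Let $\tilde\beta_k=\int_0^{\beta_k}e^{-\epsilon_k^2z^2/2}\,dz$. Then $|\tilde\beta_k-\beta_k|\le\epsilon_k^2|\beta_k|^3/6$, and $\tilde\beta$ lies in the box $\mathcal B=\{b:|b_k|\le\sqrt{\pi/2}/\epsilon_k\}$. Define
$$\phi(x)=\max_{b\in\mathcal B}\{\langle b,x\rangle-\Phi(b)\},\qquad f_\beta(\theta)=\alpha\big(\phi(y\theta)-\langle\tilde\beta,y\theta\rangle\big).$$
Let $b(\theta)$ be the maximizer of smallest norm at $x=y\theta$. For a standard Gaussian $\xi$, put
$$g_k(\theta,\xi)=\alpha y_kb_k(\theta)-\tfrac12\sqrt{s_k}\,\mathrm{sign}(\epsilon_k\beta_k+\xi_k).$$
The sign has mean $\sqrt{2/\pi}\,\epsilon_k\tilde\beta_k$, so $\mathbb E_\xi g=\alpha y(b(\theta)-\tilde\beta)\in\partial f_\beta(\theta)$. Also $|\alpha y_kb_k|\le\sqrt{s_k}/2$, so $g^2\le s$ almost surely. Assumptions 1 to 3 therefore hold.

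Let $\mathcal G$ be generated by the algorithm's randomness and the values $\epsilon_k\beta_k+\xi_k$ at the queried coordinates. These determine the whole run. The likelihood is a product of Gaussian factors, so the posterior has the stated form with $q_k=T_k\epsilon_k^2/(1+T_k\epsilon_k^2)$.

Choosing $y\theta\in\partial\Phi(\tilde\beta)\subset K$ shows that $f_\beta^\star\le-\alpha\Phi(\tilde\beta)$. Let $\bar\beta=\mathbb E[\tilde\beta|\mathcal G]\in\mathcal B$. The definition of $\phi$ gives $\mathbb E[f_\beta(\hat\theta)|\mathcal G]\ge-\alpha\Phi(\bar\beta)$. The average error is thus at least $\alpha(\mathbb E\Phi(\tilde\beta)-\mathbb E\Phi(\bar\beta))$.

Finally, $\Phi$ depends only on the $n$ coordinates in the support of $s$. Replacing $(\tilde\beta,\bar\beta)$ by $(\beta,\hat\beta)$ changes the difference by at most
$$2\,\mathrm{Lip}(\Phi)\cdot\frac{2c_0p}{6T}\sqrt{15n}\le3c_0\,\mathrm{Lip}(\Phi)\,\frac{p\sqrt n}T.\qquad∎$$

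We combine the two lemmas, viewing $K$ as a subset of $\mathbb R^n$ and putting $m_k=0$ outside the support of $s$. Lemma 10(b) gives $\mathrm{Lip}(\Phi)\le\sqrt{2\pi}\,N(y)$. If $T\ge pn$, the correction in Lemma 8 is at most $0.008N(y)/\sqrt n$, and $\log(2n)\le n$. Since $1/71>0.014$, we obtain
$$T\ge pn\ \text{ and }\ \mathbb E\langle m,q\rangle\le\frac{N(y)}{10}\quad\Longrightarrow\quad\text{worst-case error}\ \ge\frac{c\,N(y)}{\sqrt{T\log(2n)}}.\tag{3}$$

### A.3 Proof of Theorem 1

*Upper bound.* Take an optimal $y$ in Proposition 1 and use the variable $y\theta\in y\Theta$. The gradient estimate becomes $g/y$. It satisfies $\mathbb E\|g/y\|_2^2\le1$. It also satisfies $|g_k/y_k|\le\kappa$, because $y_k^2\ge\max_{\mathcal S}s_k$. Apply Theorem 5, with width $N(y)=W_-$, and Jensen's inequality.

*Lower bound.* Average a near-maximizer in the definition of $W_-$ with a positive element of $\mathcal S$. This gives $s>0$ with $\inf_dN(\sqrt{s/d})\ge W_-/2$. Let $d$ minimize $N(\sqrt{s/d})$ among the vectors $d=(d'+\mathbf 1/p)/2$, where $d'$ is a probability vector.

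The partial derivative of this objective with respect to $d_k$ is $-m_k/(2d_k)$. First-order optimality gives, for every $j$,
$$\frac{m_j}{d_j}\le\sum_kd'_k\frac{m_k}{d_k}\le2N(y).$$
Hence, for every algorithm,
$$\langle m,q\rangle\le\frac{c_0}T\sum_kT_k\frac{m_k}{d_k}\le2c_0N(y).$$
Now apply (3). ∎

### A.4 Proof of Theorem 2

For an oblivious policy, $\mathbb ET_k$ does not depend on the instance. Put $d_k=(\mathbb ET_k/T+1/p)/2$. Then $\mathbb Eq_k\le2c_0$ for every $k$, so the second condition in (3) holds for every $s$.

For (a), take $s$ maximizing $N(\sqrt{s/d})$.

For the lower bound in (b), take $k$ with $d_k\le1/p$ and $s=\sigma^2e_k$. Then $n=1$ and $N(y)\ge\sigma\sqrt{2p/\pi}$.

The upper bound in (b) is Lemma 11 with $y=\sigma\mathbf 1$ and uniform $d$. ∎

### A.5 Proof of Corollary 3

*Upper bounds.* Apply Theorem 1. For $a>1$ and $1/a+1/a'=1$, we have $w(\mathbb B_a)\le(p\,\mathbb E|Z_1|^{a'})^{1/a'}$. For $a=1$, we have $w(\mathbb B_1)\le\sqrt{2\log(2p)}$, and we also use Theorem 2(b).

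*Lower bounds.* Let $1\le a\le2$ and $T\ge p$. Apply Lemma 8 with uniform $d$, $s=\sigma^2d$ and $\Phi(b)=\sigma p^{-1/a}\|b\|_1$. We have
$$\mathbb E\|\beta\|_1=p\sqrt{2/\pi},\qquad\mathbb E\|\hat\beta\|_1\le\Big(p\sum_k\mathbb Eq_k\Big)^{1/2}\le p\sqrt{c_0},$$
and $\mathrm{Lip}(\Phi)=\sigma p^{1/2-1/a}$. Hence $R_T^{\rm ad}\ge c\sigma p^{1-1/a}/\sqrt T$.

For the remaining term in (b), put $\delta=p/(2T)$ and $A=\sigma\min(\kappa,\delta^{-1/2})$. Draw a coordinate $k$ and a sign $\chi$ uniformly. Let $f(\theta)=\chi A\delta\theta_k$, and let $g$ equal $\chi Ae_k$ with probability $\delta$ and $0$ otherwise. These instances are admissible.

Compare with the run in which all answers are zero. That run queries $k$ on average $T/p$ times, so a nonzero answer occurs with probability at most $\delta T/p=1/2$. On the complementary event the output is independent of $\chi$, and the mean error is $A\delta$. Thus
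$$R_T^{\rm ad}\ge A\delta/2\ge c\sigma\min\big(\kappa p/T,\sqrt{p/T}\big).\qquad∎$$

### A.6 Proof of Theorem 4

For $y>0$, let $\mathcal R(y)$ be as in Lemma 11. The minimax theorem and the identity $\inf_d\sum_ka_k^2/d_k=\|a\|_1^2$ give
$$\mathcal R(y)^2=\max_{z\in\mathrm{QHull}(\Theta)}\ \inf_d\sum_k\frac{y_k^2z_k^2}{d_k}=\max_{z\in\mathrm{QHull}(\Theta)}\langle y,z\rangle^2 .$$
By orthosymmetry, it follows that $\lambda(\Theta)=\sup_{y>0}\mathcal R(y)/h_\Theta(y)$.

*Upper bound.* Take an optimal $y$ in Proposition 1. Lemmas 11 and 10(c) give
$$\sqrt T\,R_T^{\rm ob}\le\lambda(\Theta)h_\Theta(y)\le\sqrt{\pi/2}\,\lambda(\Theta)W_- .$$
Divide by the lower bound of Theorem 1.

*Lower bound.* Choose $y>0$ with $\mathcal R(y)\ge\lambda(\Theta)h_\Theta(y)/2$, and let $\mathcal S=\{s\ge0:\sum_ks_k/y_k^2\le1\}$. Then $W_-\le N(y)\le\sqrt{2\log(2p)}\,h_\Theta(y)$. Lemma 10(c) and the equality case of Cauchy–Schwarz give
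$$W_+\ge\sqrt{2/\pi}\ \inf_d\ \max_{\theta\in\Theta,\,s\in\mathcal S}\sum_k|\theta_k|\sqrt{s_k/d_k}=\sqrt{2/\pi}\,\mathcal R(y).$$
Conclude with Theorem 2(a) and the bound $R_T^{\rm ad}\le22W_-/\sqrt T$ from Theorem 1. ∎

### A.7 Proof of Theorem 5

The next lemma pays for a small jump with Gaussian variance.

**Lemma 9.** Let $\varphi:\mathbb R\to\mathbb R$ be convex, with slopes in an interval of length $I$. Let $\tau>0$, $0<\epsilon\le1/4$ and $|\delta|\le\epsilon\tau$. Then
$$\mathbb E\varphi\big(\delta+\sqrt{\tau^2-2\delta^2}\,Z\big)-\mathbb E\varphi(\tau Z)-\delta\,\mathbb E\varphi'(\tau Z)\le\frac{I\delta^2}{2\tau}\,e^{-1/(32\epsilon^2)}.$$

**Proof.** By scaling, take $\tau=1$. Let $n_t$ be the density of $\mathcal N(0,t)$. By Taylor's formula and the heat equation, the left side equals $\int J(a)\,\varphi''(da)$, where
$$J(a)=\delta^2\int_0^1(1-u)\,n_1(a-u\delta)\,du-\frac12\int_{1-2\delta^2}^1n_t(a-\delta)\,dt .$$
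The measure $\varphi''$ is nonnegative and has mass at most $I$.

Suppose that $|a|\le1/(4\epsilon)$, and put $z=a-\delta$. Then $|z\delta|\le5/16$, so $n_1(a-u\delta)\le e^{5/16}n_1(z)$. In the second integral $t\ge7/8$, so
$$n_t(z)\ge e^{-8z^2\delta^2/7}\,n_1(z)\ge e^{-1/8}n_1(z).$$
Since $e^{5/16}/2<e^{-1/8}$, we get $J(a)\le0$.

If $|a|>1/(4\epsilon)$, then $(a-u\delta)^2\ge1/(16\epsilon^2)-1/2$. Dropping the second integral gives $J(a)\le\frac12\delta^2e^{-1/(32\epsilon^2)}$. ∎

*Step 1: the common level.* Let $k=\zeta_{t+1}$ and $r_t=\Lambda_t-v_{t,k}$. Then
$$\hat g_{t,k}^2=\frac{g_{t,k}^2\,r_t}{\nu^2}\le\frac{r_t}{16\log(2p)}.\tag{4}$$
Thus $v_{t+1}<\Lambda_t$ coordinatewise, and $\Lambda_{t+1}\ge\Lambda_t$. Define
$$\Psi(v)=\min_{\Lambda\ge\max_jv_j}\Big\{\Lambda-2\nu\sum_j\sqrt{\Lambda-v_j}\Big\}.$$
At $v_t$ the minimizer is $\Lambda_t$. Using $\Lambda_t$ as a candidate at $v_{t+1}$ gives
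$$\Psi(v_{t+1})-\Psi(v_t)\le2\nu\Big(\sqrt{r_t}-\sqrt{r_t-\hat g_{t,k}^2}\Big)\le\frac{2\nu\,\hat g_{t,k}^2}{\sqrt{r_t}}=\frac{2g_{t,k}^2}{d_{t,k}}.$$
The right side has expectation $2\mathbb E\|g_t\|_2^2$. Moreover $\Psi(0)=-\nu^2p^2$ and $\Psi(v_T)\ge\Lambda_T-2\nu p\sqrt{\Lambda_T}$. Therefore $\mathbb E(\sqrt{\Lambda_T}-\nu p)^2\le2\sum_t\mathbb E\|g_t\|_2^2$, and
$$\mathbb E\sqrt{\Lambda_T}\le\nu p+\Big(2\sum_{t<T}\mathbb E\|g_t\|_2^2\Big)^{1/2}.\tag{5}$$

*Step 2: pathwise regret.* Let $P(x,\tau)=\mathbb E_Zh_\Theta(x+\tau Z)$, so that $\theta_t=\nabla_xP(x_t,\tau_t)$. Put $\tau_t'=\sqrt{4\Lambda_t-2v_{t+1}}$.

Apply Lemma 9 in coordinate $k=\zeta_{t+1}$, after averaging over the other coordinates of $Z$. Take $\delta=-\hat g_{t,k}$ and $\epsilon^2=1/(32\log(2p))$. This is allowed by (4), because $\tau_{t,k}^2\ge2\Lambda_t$. Lemma 10(b) gives $I\le\sqrt{2\pi}\,w$. Since also $\tau_{t,k}^2\ge2v_{t+1,k}$, we obtain
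$$P(x_{t+1},\tau_t')\le P(x_t,\tau_t)-\langle\hat g_t,\theta_t\rangle+\frac{\sqrt\pi\,w}{4p}\cdot\frac{\hat g_{t,k}^2}{\sqrt{v_{t+1,k}}},$$
with $0/0=0$. For each coordinate, the last ratios sum over time to at most $2\sqrt{v_{T,k}}$. The error terms therefore total at most $w\sqrt{\Lambda_T}$.

Next, $v_{t+1}\le\Lambda_t\le\Lambda_{t+1}$ implies, coordinatewise,
$$0\le\tau_{t+1}-\tau_t'\le2\sqrt2\big(\sqrt{\Lambda_{t+1}}-\sqrt{\Lambda_t}\big).$$
Subadditivity of $h_\Theta$ and monotonicity of $N$ give
$$P(x_{t+1},\tau_{t+1})\le P(x_{t+1},\tau_t')+2\sqrt2\,w\big(\sqrt{\Lambda_{t+1}}-\sqrt{\Lambda_t}\big).$$
Finally, $P(x_0,\tau_0)=2w\sqrt{\Lambda_0}$, and $P(x_T,\tau_T)\ge\langle x_T,u\rangle$ for $u\in\Theta$. Summing over $t$ yields
$$\sum_{t<T}\langle\hat g_t,\theta_t-u\rangle\le(2\sqrt2+1)\,w\sqrt{\Lambda_T}\le4w\sqrt{\Lambda_T}.$$

*Step 3: conclusion.* The conditional mean of $\hat g_t$ is a subgradient of $f$ at $\theta_t$. Taking expectations and using (5) proves the first bound.

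Call its left side $\mathcal E$. Under the growth condition, the first term on its right side is at most
$$6w\sqrt{2\mathcal L\mathcal E}+6w\sigma\sqrt T\le\mathcal E/2+36\mathcal Lw^2+6w\sigma\sqrt T .$$
Rearranging and applying Jensen's inequality gives the second bound. ∎

### A.8 Proof of Theorem 6

*Step 1: accumulated noise.* Put $a_0=GM$, $\bar A_t=A_t+a_0\mathbf 1$ and $\bar\Gamma_k=\Gamma_k(\bar A_T)$. The gains are nondecreasing in time, so
$$\mathrm{rank}_t(k)\,\bar A_{t,k}\le\Gamma_k(\bar A_t)\le\bar\Gamma_k .$$
Since $d_{t,k}\ge1/(pH)$, each increment of $A_{t,k}$ is at most $a_0\le\bar A_{t,k}$. Using $z\le\log_2(1+z)$ on $[0,1]$, we get
$$\hat g_{t,k}^2=H\,\mathrm{rank}_t(k)\,(A_{t+1,k}-A_{t,k})\le H\bar\Gamma_k\log_2\frac{\bar A_{t+1,k}}{\bar A_{t,k}}.$$
Hence $v_{T,k}\le H\bar\Gamma_k\log_2(1+T)$. Now $\mathbb EA_T=T\bar s$ and $\Gamma_k$ is concave, so
$$V_k:=\mathbb Ev_{T,k}\le\big(M^2+HT\,\Gamma_k(\bar s)\big)\log_2(1+T).\tag{6}$$

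*Step 2: regret.* Choose deterministic rates $\eta_k\in\mathcal H$ with the signs of $u_k$. Let $x^u(k,\eta_k)=|u_k|$, with all other entries zero, so that $\theta(x^u)=u$.

The Bregman projection in step 3 of the algorithm does not increase $D(x^u,\cdot)$. Also $|\eta\hat g_{t,k}|\le1/2$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Therefore
$$D(x^u,x_{t+1})-D(x^u,x_t)\le\langle\hat g_t,u-\theta_t\rangle+\sum_k|\eta_ku_k|\,\hat g_{t,k}^2 .$$
Let $\ell=\log\big(e+\|u\|_\infty/(\omega\min_{\mathcal H}|\eta|)\big)\le CL$. Then $D(x^u,x_0)\le Gr+\ell\sum_k|u_k/\eta_k|$, and hence
$$T\big(\mathbb Ef(\bar\theta_T)-f(u)\big)\le Gr+\sum_k|u_k|\Big(\frac\ell{|\eta_k|}+|\eta_k|V_k\Big).$$
Take for $|\eta_k|$ the largest grid value not exceeding $\sqrt{\ell/V_k}$. It exists because $V_k\le TM^2$. The parenthesis is then at most $3\sqrt{\ell V_k}+2M\ell$. Inserting (6) proves the first claim.

*Step 3: symmetric sets.* Fix $s\in\mathcal S$ and $d\in\Delta$, and put $y=\sqrt{s/d}$. Write $s_{(j)}$ and $y_{(j)}$ for the decreasing rearrangements. Summing $s_k=d_ky_k^2$ over the $p-j+1$ coordinates with smallest $y_k$ gives $\sum_{i\ge j}s_{(i)}\le y_{(j)}^2$. If $s_k$ has rank $j$, then
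$$\Gamma_k(s)=js_{(j)}+\sum_{i>j}s_{(i)}\le2\sum_{i\ge\lceil j/2\rceil}s_{(i)}\le2y_{(\lceil j/2\rceil)}^2 .$$
The vector $(y_{(\lceil j/2\rceil)})_j$ is the sum of its odd-indexed and even-indexed parts, each dominated by a permutation of $y$. Symmetry and Lemma 10(c) give
$$h_\Theta\big(\sqrt{\Gamma(s)}\big)\le2\sqrt2\,h_\Theta(y)\le4N(y).$$
Minimize over $d$, and note that $\bar s\in\mathcal S$ by convexity. ∎

## Appendix B. Auxiliary Results

Both lemmas are standard.

**Lemma 10 (Gaussian widths).**

(a) $N$ is convex, positively homogeneous and coordinatewise nondecreasing.

(b) Every compact convex $K$ has Euclidean diameter at most $\sqrt{2\pi}\,w(K)$.

(c) If $\Theta$ is orthosymmetric, then $\sqrt{2/\pi}\,h_\Theta(y)\le N(y)\le\sqrt{2\log(2p)}\,h_\Theta(y)$.

(d) If $u_1,\dots,u_n$ are $b$-Lipschitz functions of $Z$, then $\mathbb E\max_k(u_k-\mathbb Eu_k)_+\le b\sqrt{2\log(n+1)}$.

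**Proof.** For (a), the map $y\mapsto\mathbb Eh_\Theta(yZ)$ is convex on $\mathbb R^p$ and even in each coordinate. For (b), use $\mathbb E\max(\langle x,Z\rangle,\langle x',Z\rangle)=\|x-x'\|_2/\sqrt{2\pi}$. For (c), write $h_\Theta(yZ)=h_\Theta(y|Z|)$, then use Jensen's inequality and $\mathbb E\|Z\|_\infty\le\sqrt{2\log(2p)}$. For (d), Gaussian concentration gives $\mathbb Ee^{z(u_k-\mathbb Eu_k)}\le e^{z^2b^2/2}$ for all real $z$ (Boucheron et al., 2013, Theorem 5.5). Apply the exponential maximal inequality to these $n$ variables and the constant $0$. ∎

**Lemma 11 (SCGD with fixed weights).** Suppose that $0\in\Theta$ and that $y$ is feasible in Proposition 1. Then
$$R_T^{\rm ob}\le\frac{\mathcal R(y)}{\sqrt T},\qquad\text{where }\ \mathcal R(y)^2=\inf_{d\in\Delta}\max_{\theta\in\Theta}\sum_k\frac{y_k^2\theta_k^2}{d_k}.$$

**Proof.** Rescale so that $y=\mathbf 1$, which gives $\mathbb E\|g\|_2^2\le1$. Run SCGD from $0$ with weights $d$ and constant step $\gamma$, projecting onto $\Theta$ in the norm $\|\theta\|_d^2=\sum_k\theta_k^2/d_k$. For $u\in\Theta$,
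$$\mathbb E\|\theta_{t+1}-u\|_d^2\le\mathbb E\|\theta_t-u\|_d^2-2\gamma\,\mathbb E[f(\theta_t)-f(u)]+\gamma^2 .$$
Hence $\mathbb Ef(\bar\theta_T)-f(u)\le\|u\|_d^2/(2\gamma T)+\gamma/2$. Take the supremum over $u$, then optimize $\gamma$ and $d$. ∎

## References

Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

J. Acharya, C. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? *NeurIPS*, 2021. arXiv:2104.00979.

A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2010.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

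Z. Borsos, A. Krause and K. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

C. Cheng, D. Levy and J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455, 2019.

D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18, 1990.

J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61, 2015.

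J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

R. Leluc and F. Portier. SGD with coordinate sampling: Theory and practice. *JMLR*, 23, 2022. arXiv:2105.11818.

A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

H. Namkoong, A. Sinha, S. Yadlowsky and J. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.

A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

F. Salehi, P. Thiran and L. E. Celis. Coordinate descent with bandit sampling. *NeurIPS*, 2018.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.
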